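# THE BEST RATE OF SOCIAL LEARNING FROM EXITS IN GAUSSIAN ONE-ARM BANDIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Each of $N$ players operates a one-arm bandit of a common binary type, with private Gaussian payoffs, irreversible exit, and stages of length $\Delta\le1$. A monitor sees only the exits and sends messages to the players. When the prior exceeds the one-player cutoff by a fixed margin, the least average regret over all monitors and all equilibria is of order $\Delta+\sqrt{\Delta/\log N}+N^{-1/2}$. Over monitors without private noise, which include all fixed networks and all public disclosure rules, it is of order $\Delta+1/\log N$.

KEYWORDS: Social learning, one-arm bandit, information design, lower bounds.

## INTRODUCTION

IN THE BANDIT GAME of Rosenberg, Solan, and Vieille (2007), henceforth RSV, payoffs are private and players learn from each other only through irreversible exits. RSV show that equilibria are in cutoff strategies. They also show that if private beliefs have full support and the prior exceeds the one-player cutoff, a large population learns the state in two stages. This conclusion holds the length of a stage fixed, and it concerns one observation structure, in which everyone sees every exit.

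We ask how well a given population can do under *any* way of observing exits. Payoffs are Gaussian, as in Bolton and Harris (1999), and a stage has length $\Delta$. A monitor sees who has exited and sends each player a message, which may be private and random. It sees no payoffs, receives no reports, and makes no transfers. A player's regret is her loss relative to knowing the state.

Assume that the prior exceeds the one-player cutoff by a fixed margin. Our main result is that the least average equilibrium regret is, up to constant factors,

$$\Delta+\sqrt{\frac{\Delta}{\log N}}+\frac1{\sqrt N}.$$

We also find the exact constant in part of the range where the middle term dominates. Without private noise the best rate is $\Delta+1/\log N$. Thus no monitor achieves a loss of boundedly many stages unless $N$ is exponential in $1/\Delta$. On the other hand, when stages are short, private noise reduces the population needed for regret $\epsilon$ from exponential in $1/\epsilon$ to quadratic.

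The middle term has the following origin. Let $b$ be the distance, in log-odds, from the prior to the one-player cutoff. A lone player exits by a small time $t$ with probability roughly $e^{-b^2/2t}$. Until someone exits, the monitor knows almost nothing. It can induce an exit by a false alert, but a player heeds alerts only if false ones are not much more likely than informed ones. Different players, however, can receive false alerts on disjoint events. The probability that the monitor is informed can therefore be multiplied by about $N$ at each stage, and by no more. The total time is about $t+\Delta b^2/(2t\log N)$, whose minimum is $b\sqrt{2\Delta/\log N}$. The last term of the rate arises because a player reveals something only when she is close to exiting, and this is costly to her even if she stays.

Murto and Välimäki (2011, 2013) study delay and aggregation in large stopping games with public actions. Karamched et al. (2020) find a first decision time of order $1/\log N$ for Brownian agents with exogenous thresholds. In the sequential model of social learning, Sgroi (2002) has some agents act without observing others, a device we borrow. Brandl, Huang, and Jain (2026) and Koh and Li (2026) study information design in social learning.

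The closest idea comes from incentivized exploration. Kremer, Mansour, and Perry (2014), Che and Hörner (2018), and Sellke and Slivkins (2023) pool uninformed recommendations with informed ones, so that exploration grows from a small seed. Their designer observes outcomes and their agents are short-lived. Here information must be extracted through the exits of long-lived players, who would rather wait for it. Our monitor also hides a player's position in a sequence, as in Gershkov and Szentes (2009), and its chain of unlikely events recalls Rubinstein (1989). We know of no earlier determination of the optimal rate in an exit game.

Section 1 states the model and the results, and Section 2 discusses them. The Appendix contains the proofs.

## 1. MODEL AND RESULTS

### 1.1. *The Game*

There are $N\ge2$ players. The state $\Theta$ is $H$ with probability $p_0\in(0,1)$ and is $L$ otherwise. We write $\mathbf P_\theta$ and $\mathbf E_\theta$ for probability and expectation given $\Theta=\theta$. Stage $n\ge0$ takes place at time $n\Delta$, where $0<\Delta\le1$. The discount factor is $\delta=e^{-r\Delta}$, with $r>0$.

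At stage $n$, each active player $i$ receives a message and then chooses whether to exit. Exit is final and yields zero. If she stays, she receives a privately observed payoff $X^i_n$. Given $\Theta$, payoffs are independent and Gaussian. Their mean is $\overline\theta\Delta>0$ in state $H$ and $\underline\theta\Delta<0$ in state $L$. Their variance is $(\overline\theta-\underline\theta)^2\Delta$, which only fixes the unit of time.

#### 1.1.1. *Monitors*

DEFINITION 1: A *monitor* consists of a random seed $\omega$ and, for each $i$ and $n$, a message to player $i$ at stage $n$. The message takes finitely many values and is a function of $\omega$ and of the record of who exited when before stage $n$. The seed is independent of the state and the payoffs.

The players know the monitor, but do not observe its seed. A strategy specifies when to exit as a function of one's own messages, one's own past payoffs, and an independent private randomization. Equilibrium means Nash equilibrium.

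The *null messages* are those sent as long as nobody has exited. They depend on $\omega$ alone.

DEFINITION 2: A monitor has *no private noise* if, for every $n$, the null messages of any one player up to stage $n$ determine those of every other player up to stage $n$.

This class contains every deterministic monitor, and hence the game of RSV, every fixed observation network, and deterministic delays and summaries. It also contains every monitor that sends the same, possibly random, message to all players.

#### 1.1.2. *Regret*

Let $\tau^i\le\infty$ be player $i$'s exit stage. Consider her expected loss relative to a player who knows $\Theta$. Dividing it by $(1-p_0)|\underline\theta|\Delta/(1-\delta)$ gives her *regret*

$$R^i=A\,\mathbf E_H[\delta^{\tau^i}]+\mathbf E_L[1-\delta^{\tau^i}],\qquad A:=\frac{p_0\overline\theta}{(1-p_0)|\underline\theta|}.$$

Never exiting has regret $1$. Let $R^*(N,\Delta)$ be the infimum of the average regret $\frac1N\sum_iR^i$ over all monitors and all their equilibria.

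### 1.2. *Main Results*

A lone player exits once her belief in $H$ is at most a cutoff $\pi_*$, which depends on $\Delta$. Set

$$b:=\log\frac{p_0}{1-p_0}-\log\frac{\pi_*}{1-\pi_*},\qquad \beta:=e^{-b}.$$

We fix $A$, $r$, and $b_0>0$, and maintain the following assumption.

ASSUMPTION P: $b\ge b_0$.

This is a uniform version of the condition $p_0>\pi_*$ that RSV impose on large games. If the risky arm has a positive prior mean, it holds for all $\Delta$ with $b_0=\log A$. Throughout, $c$ and $C$ denote positive constants that depend only on $(A,r,b_0)$ and may change from line to line.

THEOREM 3—Optimal Rate: *Under Assumption P, for all $N\ge2$ and $\Delta\le1$,*

$$c\left(\Delta+\sqrt{\frac{\Delta}{\log N}}+\frac1{\sqrt N}\right)\le R^*(N,\Delta)\le C\left(\Delta+\sqrt{\frac{\Delta}{\log N}}+\frac1{\sqrt N}\right).$$

*The upper bound is attained with binary messages and pure cutoff strategies.*

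The first two terms of the lower bound apply to each player separately. The middle term is the largest when $\log N/N\le\Delta\le1/\log N$. In part of this range the bounds agree to first order.

THEOREM 4—Exact Constant: *Under Assumption P, if $\Delta\log N\to0$ and $\log N/\log(1/\Delta)\to\infty$, then*

$$R^*(N,\Delta)=(1+o(1))\;r\,b\sqrt{\frac{2\Delta}{\log N}}.$$

The last result shows what is lost without private noise.

THEOREM 5—No Private Noise: *Under Assumption P, if the monitor has no private noise, then $R^i\ge c(\Delta+1/\log N)$ for every player in every equilibrium. Conversely, some directed observation network has an equilibrium with average regret at most $C(\Delta+1/\log N)$.*

## 2. COMMENTS AND EXTENSIONS

### 2.1. *Large Games*

Learning in two stages corresponds to regret of order $\Delta$. By Theorem 3, this requires $\log N$ to be at least of order $1/\Delta$, however exits are observed. By Theorem 5, a network then suffices.

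For smaller populations, the observation structure of RSV can be far from optimal. If $\Delta\le1/N$, all of its equilibria have regret at least $c/\log N$, while $R^*$ is of order $N^{-1/2}$.

### 2.2. *A Poll at a Secret Date*

Our monitor draws a secret date, each date being much more likely than the one before. At that date it alerts a small random sample and counts how many of its members exit. If the count points to $L$ and the date is not the last, it alerts almost everybody one stage later.

An alerted player does not know whether she belongs to today's small sample or is hearing the result of yesterday's. Yesterday's date is less likely, but it produces many more alerts. An alert is therefore bad news, even though the sample is chosen independently of the state. The earliest date is supported by the rare exit of a player who observes nobody.

The result is then confirmed by further polls, held mostly in state $L$. Their participants are so pessimistic that, left alone, nearly all of them would exit. A calibrated promise of later information makes their decisions depend on their payoffs again.

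### 2.3. *Scope*

The upper bounds concern the best equilibrium, and we do not claim uniqueness. The monitor uses exact knowledge of the parameters and relies on very unlikely events. We do not determine the constant in the range where $N^{-1/2}$ dominates, nor the best rate among public monitors alone.

## APPENDIX

Section A describes best replies. Section B proves the lower bounds of Theorems 3 and 4, and Section C proves their upper bounds. Section D proves Theorem 5.

### A: BEST REPLIES

Let $Z^i_n$ be the log-likelihood ratio of $H$ to $L$ given $X^i_0,\dots,X^i_{n-1}$. We regard payoffs as drawn whether or not the player is active. Then $Z^i$ is a Gaussian random walk. At time $s=n\Delta$ it has variance $s$, and mean $s/2$ in state $H$ and $-s/2$ in state $L$.

For every $\xi>0$, the process $\exp(-\xi Z^i_n-n\Delta\,\xi(\xi+1)/2)$ is a $\mathbf P_L$-martingale and a $\mathbf P_H$-supermartingale. The maximal inequality with $\xi=x/s$ gives, in both states,

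$$\mathbf P_\theta\Big(\min_{k\le n}Z^i_k\le-x\Big)\le e^{x/2-x^2/2s}\qquad(x>0).\tag{1}$$

Fix a monitor and the strategies of the players other than $i$. Until she exits, player $i$ receives the messages she would receive if she never exited. Given $\Theta=\theta$, these are independent of her payoffs and her randomization. Let $Q^i_\theta$ be their law.

A message history $h$ up to stage $n$ depends on the state only through finitely many payoffs. Hence $Q^i_H(h)$ and $Q^i_L(h)$ vanish together. When they are positive, put $\lambda^i(h)=Q^i_H(h)/Q^i_L(h)$. The next lemma adapts Theorem 4 of RSV to monitors.

LEMMA 6: *There are cutoffs $z^i(h)\le-b-\log\lambda^i(h)$ such that exiting at the first stage with $Z^i_n\le z^i(h)$ is a best reply. Every best reply coincides with this one almost surely. In particular, under a best reply $\tau^i\ge1$, and*

$$\mathbf P_H(\tau^i\le n)\le\beta\,\mathbf P_L(\tau^i\le n)\quad\text{for all }n.\tag{2}$$

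PROOF: The likelihood ratio of player $i$'s information at stage $n$ is $\ell=e^{Z^i_n}\lambda^i(h)$. By conditional independence, the value of staying is a positive multiple of

$$W(h,\ell):=\sup_{\tau>n}\Big\{A\ell\,\mathbf E_H[1-\delta^{\tau-n}\mid h]-\mathbf E_L[1-\delta^{\tau-n}\mid h]\Big\},$$

where $\tau$ ranges over plans based on subsequent messages and payoffs. Each expression in braces is affine in $\ell$, with slope in $[A(1-\delta),A]$ and intercept at most $-(1-\delta)$. So $W(h,\cdot)$ is continuous and strictly increasing, and it has a unique zero $\ell(h)>0$.

For a lone player this zero is $\beta$. Since later messages can be ignored, $\ell(h)\le\beta$. Set $z^i(h)=\log\ell(h)-\log\lambda^i(h)$.

In a discounted stopping problem with bounded expected stage payoffs, a rule is optimal if and only if it almost surely stops when the value of staying is negative and continues when it is positive. Ties have probability zero: $Z^i_n$ has no atoms for $n\ge1$, and $\ell=1>\beta$ at stage $0$. Finally, (2) holds because $\ell\le\beta$ at exit. *Q.E.D.*

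LEMMA 7: *One has $\log A\le b\le C$.*

PROOF: If $\ell>1/A$, staying forever has positive value, so $\beta\le1/A$.

Let $\xi>0$ solve $\xi(\xi+1)=2r$. For any stopping time $\tau$ of a lone player, $\mathbf E_L[\delta^\tau e^{-\xi Z_\tau}]\le1$ and $\mathbf E_L[\delta^\tau e^{Z_\tau}]=\mathbf E_H[\delta^\tau]$, where the integrands are zero when $\tau=\infty$. Since $1+\xi\le\xi e^z+e^{-\xi z}$ for all $z$, we obtain

$$\xi\,\mathbf E_H[1-\delta^\tau]\le(1+\xi)\,\mathbf E_L[1-\delta^\tau].$$

Hence $\beta\ge\xi/((1+\xi)A)$. *Q.E.D.*

A *sentinel* is a player who receives no information from the monitor and behaves as a lone player. With $\Phi$ the standard normal distribution function, she satisfies

$$\mathbf P_L(\tau\le n)\ge\mathbf P_L(Z_n\le-b)\ge\Phi\big(-b/\sqrt{n\Delta}\big).\tag{3}$$

LEMMA 8: *If $n\Delta\ge4b^2/\log N$, the exits of $\lceil\sqrt N\rceil$ sentinels up to stage $n$ yield a report, low or high, that is wrong with probability at most $CN^{-1/4}$ in each state.*

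PROOF: Let $p=\mathbf P_L(\tau\le n)$. Since $\Phi(-x)\ge ce^{-x^2}$ for $x\ge0$, (3) gives $p\ge cN^{-1/4}$. By (2), the corresponding probability in state $H$ is at most $\beta p$. Report low if the fraction of sentinels who have exited exceeds $p(1+\beta)/2$. Chebyshev's inequality bounds each error by $4/((1-\beta)^2p\sqrt N)$. *Q.E.D.*

### B: THE LOWER BOUNDS IN THEOREMS 3 AND 4

Fix a monitor and an equilibrium. Since $\tau^i\ge1$, every player has $R^i\ge1-\delta\ge c\Delta$. We now prove the other two bounds.

#### B.1. *The Term $\sqrt{\Delta/\log N}$*

Let $T=\min_i\tau^i$ and $u_n=\mathbf P_H(T\le n)+\mathbf P_L(T\le n)$, so that $u_0=0$. Let $\sigma^i$ be the stage at which player $i$'s strategy would exit if she always received the null messages. Then $T=\min_i\sigma^i$. The events $\{\sigma^i\le n\}$ and $\{\tau^i\le n\}$ agree on $\{T\ge n\}$, so (2) gives

$$\mathbf P_H(\sigma^i\le n)\le e^{-b}\,\mathbf P_L(\sigma^i\le n)+u_{n-1}.$$

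Fix $\alpha\in(0,1)$. The event $\{\sigma^i\le n\}$ depends only on the seed, on player $i$'s randomization, and on her first $n$ payoffs. Therefore

$$\mathbf P_H(\sigma^i\le n)=\mathbf E_L\big[e^{Z^i_n}\mathbf 1_{\sigma^i\le n}\big]\ge e^{-\alpha b}\big(\mathbf P_L(\sigma^i\le n)-\mathbf P_L(Z^i_n\le-\alpha b)\big).$$

The two inequalities imply

$$(e^{-\alpha b}-e^{-b})\,\mathbf P_L(\sigma^i\le n)\le u_{n-1}+\mathbf P_L(Z^i_n\le-\alpha b),$$

and the first then bounds $\mathbf P_H(\sigma^i\le n)$ as well. Summing over players and using (1), we get

$$u_n\le G\big(u_{n-1}+e^{-\alpha^2b^2/(2n\Delta)}\big),\qquad G:=C_\alpha N,$$

where $C_\alpha\ge1$ depends only on $(\alpha,A,r,b_0)$.

Put $\nu=\alpha b\sqrt{2/(\Delta\log G)}$. The arithmetic–geometric mean inequality gives $k\log G+\alpha^2b^2/(2k\Delta)\ge\nu\log G$ for every $k\ge1$. Hence

$$u_n\le\sum_{k=1}^nG^{\,n-k+1}e^{-\alpha^2b^2/(2k\Delta)}\le n\,G^{\,n+1-\nu}.$$

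Take $n=\lfloor\alpha\nu\rfloor$. Since $G\ge2$, we have $u_n\to0$ as $\nu\to\infty$, uniformly in the monitor and the equilibrium. Moreover,

$$R^i\ge(1-u_n)\big(1-e^{-r\alpha\nu\Delta}\big).\tag{4}$$

With $\alpha=1/2$, (4) yields $R^i\ge c\sqrt{\Delta/\log N}$ whenever $\nu$ exceeds a suitable constant. Otherwise $\sqrt{\Delta/\log N}\le C\Delta$, and the same bound follows from $R^i\ge c\Delta$.

In the regime of Theorem 4, we have $N\to\infty$, $\nu\to\infty$, and $\nu\Delta\to0$. Then (4) gives $R^i\ge(\alpha^2-o(1))\,rb\sqrt{2\Delta/\log N}$. Letting $\alpha\to1$ proves the lower bound of that theorem.

#### B.2. *The Term $N^{-1/2}$*

Let $R$ be the average regret, and suppose that $R\le c_0N^{-1/2}$. We derive a contradiction when the constant $c_0$ is small.

Let $n$ be the least integer with $1-\delta^n\ge8R$, and let $s=n\Delta$. Since $1-\delta\le R$, we have $1-\delta^n\le9R$. Thus $\delta^n\ge1/2$ and $s\le18R/r$.

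Let $\mathcal G$ be the event that $Z^i_k>-1$ for all $i$ and all $k\le n$. By (1), its complement has probability at most $\chi:=Ne^{1/2-1/(2s)}$ in each state. For small $c_0$, we have $N\chi\le1/8$ for every $N\ge2$.

Call a message history $h$ of player $i$, ending at a stage $k\le n$, *critical* if $z^i(h)\ge-1$ and no shorter initial segment of $h$ has this property. For histories of probability zero we set $z^i(h)=-\infty$. Let $x^i$ be the sum of $Q^i_H(h)$ over the critical histories of player $i$.

STEP 1: *Critical histories are costly.* Let $h$ be critical and end at stage $k$. Then $W(h,e^{-1}\lambda^i(h))\le0$. So every continuation plan $\tau\ge k$ satisfies

$$Ae^{-1}Q^i_H(h)\,\mathbf E_H[1-\delta^{\tau-k}\mid h]\le Q^i_L(h)\,\mathbf E_L[1-\delta^{\tau-k}\mid h].$$

It follows that, for every $z\ge-1$,

$$Ae^{z}Q^i_H(h)\,\mathbf E_H[\delta^{\tau-k}\mid h]+Q^i_L(h)\,\mathbf E_L[1-\delta^{\tau-k}\mid h]\ge Ae^{-1}Q^i_H(h).\tag{5}$$

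Consider the values of her first $k$ payoffs for which $Z^i_0,\dots,Z^i_k$ all exceed $-1$. They have $\mathbf P_L$-probability at least $1/2$, and with these payoffs she does not exit before stage $k$ along $h$. Apply (5) to her continuation plan with $z=Z^i_k$, and integrate over these payoffs under $\mathbf P_L$.

Since $1-\delta^\tau\ge\delta^k(1-\delta^{\tau-k})$, the event that she has such payoffs and receives $h$ contributes at least $AQ^i_H(h)/(4e)$ to $R^i$. These events are disjoint for distinct critical histories. Hence $x^i\le4eR^i/A$.

STEP 2: *Exits carry little information.* An observer who knows the seed simulates the game through stage $n$. He keeps each player active until her simulated messages form a critical history. At that point he reads her first $n$ payoffs, and from then on he applies her cutoffs. On $\mathcal G$, the simulation almost surely coincides with the actual play. So in state $H$ he reads player $i$'s payoffs with probability at most $x^i+\chi$.

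Each block of payoffs he reads is chosen on the basis of the seed and the blocks already read, and is independent of them given $\Theta$. Its relative entropy, of $H$ with respect to $L$, is $s/2$. By the chain rule, the relative entropy of his entire record is

$$\mathcal D=\frac s2\,\mathbf E_H[\text{number of blocks read}]\le\frac s2\Big(\frac{4eNR}A+N\chi\Big)\le C(NR^2+R)\le Cc_0 .$$

STEP 3: *Conclusion.* Choose $i$ with $R^i\le R$. Then $\mathbf P_L(\tau^i>n)\le1/8$ and $\mathbf P_H(\tau^i\le n)\le2R/A\le1/8$. The event that $i$ exits in the simulation is determined by the observer's record. It has probability at least $3/4$ in state $L$ and at most $1/4$ in state $H$. Pinsker's inequality gives $\mathcal D\ge1/2$, a contradiction for small $c_0$. *Q.E.D.*

### C: THE UPPER BOUNDS IN THEOREMS 3 AND 4

Set

$$t=\Delta+b\sqrt{\frac{\Delta}{2\log N}}+\frac1{\sqrt N},\qquad\Lambda=\log\frac1t\le\frac12\log N.$$

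We construct an equilibrium with average regret at most $Ct$. A silent monitor gives regret at most $1$, so we may assume that $t$ is below any given constant. In particular, $N$ is large. In this section, $o(\cdot)$ refers to $t\to0$ and is uniform in $(N,\Delta)$.

STEP 0: *Parameters and roles.* Let

$$\gamma=\frac\beta8,\quad a=\min\{t\sqrt N,\,1/t\}\ge1,\quad m=\Big\lceil\frac{C_1a}t\Big\rceil,\quad\varepsilon=e^{-mt/32},\quad\eta=2\sqrt\varepsilon.$$

Choose the constant $C_1$ so that $\eta\le\gamma e^{-2a}$. Then $\varepsilon\le\eta\le\gamma$ and $m\le C\min\{\sqrt N,t^{-2}\}$.

Let $J=\lceil\Lambda/a\rceil$ and $\bar k=\lceil4\Lambda/\gamma\rceil$. Then $\eta^J\le t^2$. Using $\Delta\le t$ and $b^2\Delta/2\le t^2\log N$, we also get

$$J\Delta\le\Delta+\Lambda\Delta t+\frac{\Lambda\Delta}{t\sqrt N}=\Delta+o(t).\tag{6}$$

The players have the following commonly known roles:

- There are $\lceil\sqrt N\rceil$ sentinels and one *anchor*, who also behaves as a lone player.
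- *Jury $0$* has $m$ members.
- For $1\le k\le\bar k$ and $1\le j\le J$, *jury $(k,j)$* has $\lceil m/k^2\rceil$ members.
- The remaining $M+m$ players form the *crowd*.

At most $C\sqrt N\log N$ players are outside the crowd, so $M\ge N/2$. The monitor secretly draws a uniformly random set of $m$ crowd members, the *sample*. Put $\rho=\gamma M/m$, so that $\rho\ge c\sqrt N$.

STEP 1: *The messages.* A message is either silence or an *alert*. The anchor and the sentinels are never alerted. All lotteries below are independent components of the seed.

To *poll* a jury or the sample at some stage is to alert its members at that stage and obtain a *result*, low or high, usable from the next stage on. For now we treat the results as ideal. That is, each group has a result, which is used only if the group is polled. Given $\Theta$, each result is wrong with probability exactly $\varepsilon$, independently of the other results, the lotteries, the anchor, and the sentinels. Step 4 produces such results from exits.

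*Phase 0.* Let $n_0=\lceil t/\Delta\rceil$, and let $E_0$ be the event that the anchor exits by stage $n_0$. On $E_0$, jury $0$ is polled at stage $n_0+1$. It is also alerted at that stage on a lottery event. We choose the probability of this event so that the jury's alert has likelihood ratio exactly $\beta$, which is possible by (2) and continuity.

Let $F_0$ be the event that $E_0$ occurs and the result is low, and let $v=\mathbf P_L(F_0)$. By (2) and (3),

$$\mathbf P_H(F_0)\le2\varepsilon v,\qquad\log(1/v)\le(1+o(1))\frac{b^2}{2t}.$$

*Phase 1.* Let $K=1+\lceil\log(1/v)/\log\rho\rceil$. The monitor secretly draws $\kappa\in\{0,1,\dots,K\}$, with probabilities proportional to $1/v,\rho,\rho^2,\dots,\rho^K$. It then acts as follows:

- If $\kappa=0$ and $F_0$ occurs, the $M$ crowd members outside the sample are alerted at stage $n_0+2$.
- If $\kappa\ge1$, the sample is polled at stage $n_0+1+\kappa$. If the result is low and $\kappa<K$, the other $M$ crowd members are alerted at the next stage.

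Let $F$ be the event that $\kappa=K$ and the sample's result is low. The choice of $K$ gives

$$\mathbf P(\kappa<K)\le\frac3\rho,\qquad K\Delta\le2\Delta+(1+o(1))\,t\,\frac{\log N}{\log\rho}.\tag{7}$$

*Phase 2.* Let $n_1=n_0+K+J+2$. By (6) and (7), $t\le n_1\Delta\le Ct$.

For each $k\le\bar k$, *trial $k$* is opened on the event $F\cup D_k$, where $D_k$ is a lottery event of probability $\gamma$. In an open trial, juries $(k,1),\dots,(k,J)$ are polled in turn, jury $(k,j)$ at stage $k^2n_1+j$. The trial is abandoned as soon as the low results fail to be a strict majority of its results so far. It *succeeds* if it has not been abandoned after all $J$ results. Trials are run regardless of the outcomes of earlier trials.

If trial $k$ is the first to succeed, all crowd members not yet alerted are alerted at stage $k^2n_1+J+1$.

In addition, jury $(k,j)$ is alerted at its stage on a lottery event of probability $\lambda_0=C_2/\Lambda$. The constant $C_2$ is chosen in Step 3. For small $t$, we have $\lambda_0\le\gamma/2$.

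*Phase 3.* Let $n_2=1+\lceil2b^2/(\Lambda\Delta)\rceil$, so that $n_2\Delta\le C/\Lambda$. The earlier phases end by time $C\Lambda^2t$, hence before stage $n_2$. By Lemma 8, a report based on the sentinels is available at stage $n_2$, with error probability at most $\varepsilon':=CN^{-1/4}\le C/\Lambda$.

Call an alert *delicate* if it is sent to a juror before stage $n_2$, or to a crowd member in Phase 1. If the report is low, then at stage $n_2$:

- every juror not yet alerted is alerted;
- every player who received a delicate alert is alerted again with some probability $q$, which depends only on her role and on the stage of that alert.

There are no other alerts.

STEP 2: *Every history ending with a delicate alert has likelihood ratio in $[\lambda_0,\beta]$.* For jury $0$ this holds by construction.

A given crowd member is first alerted at stage $n_0+1+k$, where $1\le k\le K$, with probability proportional to

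$$\rho^km+\rho^{k-1}My_\theta=\rho^{k-1}M(\gamma+y_\theta).$$

The factor of proportionality does not depend on the state. Here $(y_H,y_L)=(\varepsilon,1-\varepsilon)$ if $k\ge2$, and $(y_H,y_L)=(\mathbf P_H(F_0)/v,\,1)$ if $k=1$. The ratio $(\gamma+y_H)/(\gamma+y_L)$ therefore lies in $[\gamma/2,3\gamma]$.

We turn to jury $(k,j)$. Among $l$ results, at least half are wrong with probability at most $2^l\varepsilon^{l/2}=\eta^l$. So in state $L$, an open trial is abandoned with probability at most $\sum_{l\ge1}\eta^l\le2\eta\le1/4$. Since $\mathbf P_L(F)\ge3/4$, the jury is alerted at its stage with probability at least $1/2$ in state $L$. In state $H$, this probability is at least $\lambda_0$ and at most

$$(\varepsilon+\gamma)\eta^{j-1}+\lambda_0\le3\gamma.\tag{8}$$

The ratio thus lies in $[\lambda_0,6\gamma]$.

STEP 3: *The strategies.* Step 1 specifies the law of each player's messages in each state. Consider a player who receives messages with this law, independently of her payoffs given $\Theta$. Let $h$ end with a delicate alert, and let $\lambda$ be its likelihood ratio. The only later alert she can receive is the one at stage $n_2$. Given $h$ and $\Theta=\theta$, it arrives with probability $q\,\mathbf P_\theta(\text{the report is low})$.

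The value $W(h,\lambda)$ is Lipschitz in $q$, since the value of every plan is Lipschitz in $q$ with constant $A\lambda+1$. If $q=0$, she is a lone player, and $\lambda\le\beta$ gives $W(h,\lambda)\le0$. If $q=1$, she can exit at the second alert and otherwise stay forever. This gives

$$W(h,\lambda)\ge A\lambda_0(1-\varepsilon')-rn_2\Delta-\varepsilon'\ge0,$$

provided $C_2$ is large enough. We may therefore choose $q$ so that $W(h,\lambda)=0$. Her cutoff at $h$ is then $z(h)=0$. These choices do not affect the ratios computed in Step 2.

The law of every player's messages is now fixed. Assign to each player the optimal cutoff strategy against that law, as in Lemma 6. All members of a jury use the same strategy, and so do all members of the crowd.

STEP 4: *The polls and the equilibrium.* Consider a group polled at stage $n$, at time $s=n\Delta\le C\Lambda^2t$. Say that a member *votes low* if she has exited by the end of stage $n$.

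Before stage $n$ she has received only silence. The likelihood ratio of such a history is at least its probability in state $H$. This probability is $1$ for a juror, and at least $1-m/M-3/\rho\ge e^{-b/2}$ for a crowd member. By Lemma 6, her earlier cutoffs are at most $-b/2$. Her cutoff at stage $n$ is $0$.

Her vote is thus a function of her own payoffs. It is low if $Z_n\le0$, and it is high if $Z_n>0$ and $\min_{k\le n}Z_k>-b/2$. By (1), since $s$ is small,

$$\mathbf P_L(\text{low vote})-\mathbf P_H(\text{low vote})\ge2\Phi(\sqrt s/2)-1-e^{b/4-b^2/(8s)}\ge\sqrt s/4.$$

The monitor compares the fraction of low votes with the midpoint of these two probabilities. For every poll, the size of the group times $s$ is at least $mt$. By Hoeffding's inequality, the error probabilities $e_H$ and $e_L$ of this test are at most $e^{-mt/32}=\varepsilon$.

Let $w=(1-2\varepsilon)/(1-e_H-e_L)\le1$. Using a further lottery, the monitor takes the result to be the outcome of the test with probability $w$, low with probability $\varepsilon-we_H$, and high with probability $\varepsilon-we_L$. The result is then wrong with probability exactly $\varepsilon$ in each state. For the sample, this holds conditionally on $\kappa$ and on the identity of its members.

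Distinct polls use distinct players, so the results have the ideal joint law of Step 1. We have thus defined a monitor in the sense of Definition 1. Under the strategies of Step 3, its messages have the ideal law.

Moreover, no player's behavior affects her own messages. This is clear for the anchor and the sentinels. The behavior of any other player is used only when she is polled. After that, her messages depend only on a lottery and on the sentinels. Hence $Q^i_\theta$ is the ideal law for every $i$. By Lemma 6, the strategies form an equilibrium.

STEP 5: *The regret.* The anchor, the sentinels, and jury $0$ have total regret at most $C\sqrt N$, since each has regret at most $1$. Every other player does at least as well as by exiting at her first alert.

By (8) and Phase 3, a member of jury $(k,j)$ has regret at most

$$A(\eta^{j-1}+\lambda_0+\varepsilon')+rn_2\Delta+\varepsilon'\le C(\eta^{j-1}+1/\Lambda).$$

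Since $J\le\Lambda+1$, the total regret of these juries is at most $C\sum_k\lceil m/k^2\rceil\le C\sqrt N$.

In state $H$, a crowd member is ever alerted with probability at most

$$m/M+3/\rho+\bar k\eta^J\le CN^{-1/2}+o(t).$$

In state $L$, trial $1$ fails to succeed with probability $f\le3/\rho+\varepsilon+2\eta$. For $k\ge2$, consider the event that $D_k$ occurs and the results of juries $(k,1),\dots,(k,J)$ make trial $k$ succeed. Given $L$, these events are independent of each other and of trial $1$, and each has probability at least $\gamma/2$.

So none of the first $k$ trials succeeds with probability at most $f(1-\gamma/2)^{k-1}$. For $k=\bar k$ this is at most $2t^2$. If trial $k$ succeeds, the crowd member has been alerted by stage $k^2n_1+J+1$. Her loss in state $L$ is therefore at most $r\Delta(1+Cf)(n_1+J+1)+2t^2$.

Combining these bounds with (6) and (7), we obtain

$$R^*(N,\Delta)\le r(1+Cf)\Big(1+\frac{\log N}{\log\rho}\Big)t+C\Delta+CN^{-1/2}+o(t).\tag{9}$$

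Since $\rho\ge c\sqrt N$, the right-hand side is at most $Ct$. With Lemma 7, this completes the proof of Theorem 3.

In the regime of Theorem 4, we have $t\to0$, and both $\Delta$ and $N^{-1/2}$ are $o(t)$. Hence $a\to\infty$ and $f\to0$. Also $m\le C\Delta^{-2}=N^{o(1)}$, so $\log\rho/\log N\to1$. Then (9) gives

$$R^*(N,\Delta)\le(2+o(1))\,rt=(1+o(1))\,rb\sqrt{2\Delta/\log N}.$$

This completes the proof of Theorem 4. *Q.E.D.*

### D: PROOF OF THEOREM 5

#### D.1. *The Lower Bound*

Fix a monitor with no private noise and an equilibrium. Let $n$ be the largest integer with $s:=n\Delta\le c_0/\log N$, where $c_0$ is a small constant. It suffices to show that $\mathbf P_L(T\le n)\le1/2$, where $T=\min_i\tau^i$. Indeed, this gives $R^i\ge\frac12(1-\delta^{n+1})$, and $(n+1)\Delta\ge\max\{\Delta,c_0/\log N\}$. Since $T\ge1$, we may assume that $n\ge1$.

Let $\mathcal G$ now be the event that $Z^i_k>-b/2$ for all $i$ and all $k\le n$. By (1), its complement has probability at most $\chi:=Ne^{b/4-b^2/(8s)}$ in each state.

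Call a history $h$ *alarming* for $i$ if $Q^i_H(h)<e^{-b/2}Q^i_L(h)$. Let $S(\omega)$ be the first stage at which some player's null history is alarming for her. By Lemma 6, on $\mathcal G$ almost surely nobody exits before stage $\min\{S,n+1\}$.

Let $B^i$ be the set of seeds for which $S\le n$ and player $i$'s null history up to stage $S$ is alarming for her. Let $\mathcal H^i$ be the set of these histories.

Because there is no private noise, $S$ is a stopping time for player $i$'s null messages. This has two consequences. First, no element of $\mathcal H^i$ is an initial segment of another. Second, consider any message sequence that agrees with her null messages under $\omega$ through stage $\min\{S(\omega),n\}$. It begins with an element of $\mathcal H^i$ if and only if $\omega\in B^i$.

On $\mathcal G$, the messages she would receive if she never exited form such a sequence. Therefore, in both states,

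$$\Big|\sum_{h\in\mathcal H^i}Q^i_\theta(h)-\mathbf P(B^i)\Big|\le\chi.$$

Every history in $\mathcal H^i$ is alarming, so $\mathbf P(B^i)-\chi\le e^{-b/2}(\mathbf P(B^i)+\chi)$. Thus $\mathbf P(B^i)\le C\chi$, and

$$\mathbf P_L(T\le n)\le\chi+\sum_i\mathbf P(B^i)\le CN^{2-b_0^2/(8c_0)}.$$

For small $c_0$, this is at most $1/2$ for every $N\ge2$.

#### D.2. *The Upper Bound*

Let $\lceil\sqrt N\rceil$ players be sentinels, and let every other player observe the sentinels only. Nobody observes these other players, so their best replies to the sentinels complete an equilibrium.

Each of them can wait for the report of Lemma 8, exit if it is low, and otherwise stay forever. Her regret is therefore at most $r(4b^2/\log N+2\Delta)+CN^{-1/4}$. The sentinels add at most $2N^{-1/2}$ to the average. The average regret is thus at most $C(\Delta+1/\log N)$. *Q.E.D.*
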